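\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\title{A Square-Root Law for Hidden Structures\\ in Integrated Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information geometric measures of Integrated Information compare a system of $n$ nodes with a split model. The model $\M_{CIS}$ is defined by $n(n-1)$ Markov conditions, and its submodel $\M_{CII}$ by a graph with a latent variable. Langer and Ay showed that no hidden structure respecting all these conditions strictly enlarges $\M_{CII}$. We determine how far hidden structures remain from $\M_{CIS}$, even if they may violate $K$ of the conditions. For nodes with $q$ states, the least worst-case KL-divergence over all chain graphs with latent and selection variables is $(1+o(1))(n-1-\lfloor\sqrt K\rfloor)\log q$ whenever this expression tends to infinity. It vanishes exactly for $K\ge(n-1)^2$. For $K=0$ it lies between $(n-2)\log q$ and $(n-1)\log q$, and it equals the upper value exactly for an odd number of binary nodes. In that case the measure $\Phi_{CII}$ attains its global maximum at a stationary system with $\Phi_{CIS}=0$.
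\end{abstract}

\noindent\textit{keywords:} Integrated Information; Causality; Chain Graphs; Latent Variables; Bell Nonlocality

\section{Introduction}

Integrated Information Theory assigns to a network a number that expresses how much the whole does beyond its parts \cite{Tononi}. In the information geometric approach this number is the KL-divergence to a split model, in which different nodes do not influence each other across time \cite{Ay,OTA}. Oizumi et al.~\cite{OTA} describe the absence of each cross-connection by a Markov condition, which gives the model $\M_{CIS}$. Langer and Ay \cite{LA} instead delete the cross-connections from a graph and add a latent exterior influence. This gives a model $\M_{CII}\subseteq\M_{CIS}$.

The main theorem of Reference \cite{LA}, Theorem 2.2, concerns attempts to close the gap between the two models. It says that attaching a more complicated hidden structure to the fully split graph never gives a model that obeys all the Markov conditions and strictly contains $\M_{CII}$. The authors also conjecture that $\M_{CII}\ne\M_{CIS}$. Their theorem does not say how large the gap is, and it does not apply to a structure that violates even one condition.

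The closest related results come from the study of Bell nonlocality. The transition kernels of $\M_{CII}$ are the local hidden variable models \cite{Bell}, and the divergence from them is the statistical strength of van Dam et al.~\cite{DGG}. The strict inclusion itself is therefore a consequence of Bell's theorem, or of the example of Popescu and Rohrlich \cite{PR}. Wood and Spekkens \cite{WS} for two parties, and Pearl and Cavalcanti \cite{PC} for any number, proved that a directed acyclic graph which entails the no-signalling conditions produces only local kernels. Graphs with some cross-connections were studied by Jones et al.~\cite{JLM} and by Chaves et al.~\cite{CCA}. The latter reduce other causal relaxations to cross-connections for no-signalling kernels and classify the case of three parties.

We replace the impossibility statement by an asymptotically sharp trade-off. Let $\Delta(K)$ be the smallest worst-case divergence from $\M_{CIS}$ to the model of a hidden structure that violates at most $K$ Markov conditions. Our main result, Theorem \ref{main}, gives explicit upper and lower bounds showing that
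\[
\Delta(K)\sim\bigl(n-1-\lfloor\sqrt K\rfloor\bigr)\log q
\]
for $n$ nodes with $q$ states. To halve the error in a large system one has to give up about a quarter of all the conditions, and to remove it one has to give up all but $n-1$ of them. The proof starts from Theorem \ref{class}, which identifies the greatest model that hidden structures can generate under any given subset of the conditions. Theorem \ref{zero} sharpens the bounds for $K=0$, the setting of Reference \cite{LA}. These bounds are out of reach of no-signalling examples, whose divergence we show to be at most $(1-1/e)\,n\log q$.

Several ideas have precedents. The square root has a linear counterpart in Valiant's matrix rigidity \cite{Valiant}, where $(n-r)^2$ changes of entries are needed to reduce a generic matrix to rank $r$. Our lower bound is a counting argument in that tradition; see Reference \cite{MR} for rigidity of nonlinear maps. The extremal binary system in Theorem \ref{zero} is the process of Baumeler et al.~\cite{BFW} with inputs and outputs exchanged. The no-signalling bound uses the conditioning technique known as correlation rounding \cite{RT}.

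\subsection{Integrated Information Measures}

Let $n,q\ge2$ and $I=\{1,\dots,n\}$. The states $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$ at two consecutive times take values in $\Z_q^n$. A system is a distribution $P(x,y)=p(x)\kappa(y|x)$, and it is stationary if $X$ and $Y$ have the same distribution. Logarithms are natural, and $\mathbf 1=(1,\dots,1)$. For $i\neq j$, the \emph{Markov condition $(i,j)$} is
\begin{equation}\label{markov}
Y_j\ci X_i\mid X_{I\setminus\{i\}} .
\end{equation}

\begin{Definition}[Split models]
The model $\M_{CIS}$ consists of the systems $p\kappa$ in which every marginal $\kappa(y_j|x)$ depends on $x$ only through $x_j$. The model $\M_{CII}$ is the closure of the set of systems
\[
p(x)\sum_w\mu(w)\prod_{j\in I}\kappa_j(y_j|x_j,w),
\]
where $w$ ranges over an arbitrary finite set. The measures $\Phi_{CIS}(P)$ and $\Phi_{CII}(P)$ are the infima of $D(P\parallel Q)$ over $Q$ in the respective model.
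\end{Definition}

A strictly positive system lies in $\M_{CIS}$ exactly if it satisfies all the conditions \eqref{markov}, see Reference \cite{LA}. We write $\M_{CIS}^\circ$ for the set of strictly positive stationary elements of $\M_{CIS}$.

The kernel $\prod_jP(y_j|x_j)$ shows that $\Phi_{CII}$ is at most the Stochastic Interaction $\Phi_{SI}=\sum_jH(Y_j|X_j)-H(Y|X)$ of Reference \cite{Ay}. Since $H(Y|X)\ge H(Y_1|X)$, every $P\in\M_{CIS}$ satisfies
\begin{equation}\label{SI}
\Phi_{CII}(P)\le\sum_{j\in I}H(Y_j|X)-H(Y|X)\le(n-1)\log q .
\end{equation}

\section{Hidden Structures}

We first reduce arbitrary hidden structures to finitely many models and then measure the distance of these models from $\M_{CIS}$. Appendix \ref{graphs} collects the notions from graphical models, and Appendix \ref{proofs} contains all proofs.

\subsection{Definition}

\begin{Definition}[Hidden structure]
A \emph{hidden structure} is a chain graph $G$ whose vertices include $X_1,\dots,X_n,Y_1,\dots,Y_n$, together with a possibly empty subset $C$ of the other vertices, called selection vertices. Its model $\M(G)$ is the closure of the set of all distributions $P(x,y\mid C=c)$. Here the other vertices have arbitrary finite state spaces, $P$ is strictly positive and factorizes according to $G$, and $c$ is any value of $C$. We say that $G$ \emph{violates} a Markov condition if some element of $\M(G)$ does.
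\end{Definition}

No edge is required or forbidden. In particular the structures of Reference \cite{LA}, which extend the fully split graph and have no selection vertices, are included.

\begin{Definition}[Pattern]
A \emph{pattern} is a family $S=(S_j)_{j\in I}$ with $j\in S_j\subseteq I$. Its size is $\|S\|=\sum_j(|S_j|-1)$. An \emph{$S$-map} is a map $g:\Z_q^n\to\Z_q^n$ whose $j$th component depends only on $x_{S_j}$, for every $j$. Let $\Lk_S$ be the convex hull of the deterministic kernels given by $S$-maps, and put
\[
\M_S=\{p\kappa: p\text{ arbitrary},\ \kappa\in\Lk_S\},\qquad \Phi_S(P)=\inf_{Q\in\M_S}D(P\parallel Q).
\]
\end{Definition}

Every kernel between finite sets is a mixture of functions. Hence the pattern of size $0$ gives $\M_S=\M_{CII}$.

\begin{Theorem}\label{class}
Let $S$ be a pattern. If a hidden structure $G$ violates no condition $(i,j)$ with $i\notin S_j$, then $\M(G)\subseteq\M_S$. Equality holds for a structure of this kind with one latent vertex and no selection.
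\end{Theorem}

For $\|S\|=0$ this says that $\M_{CII}$ contains the model of every hidden structure that respects all the Markov conditions. This implies the maximality statement of Reference \cite{LA}. For directed acyclic graphs without selection, this case is essentially the Bell scenario part of the theorem in Reference \cite{PC}. One consequence is that the family in Example 1 of Reference \cite{LA}, offered there as numerical evidence for the conjecture, lies in $\M_{CII}$. This can also be seen by letting the latent variable be a copy of $Y_2$.

\subsection{The Distance to $\M_{CIS}$}

For an integer $K\ge0$ we define
\[
\Delta(K)=\inf_G\ \sup_{P\in\M_{CIS}^\circ}\ \inf_{Q\in\M(G)}D(P\parallel Q),
\]
where $G$ ranges over the hidden structures that violate at most $K$ Markov conditions. Theorem \ref{class} gives
\begin{equation}\label{reduce}
\Delta(K)=\min_{\|S\|\le K}\ \sup_{P\in\M_{CIS}^\circ}\Phi_S(P).
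\end{equation}

\begin{Theorem}[Square-root law]\label{main}
We have $\Delta(K)=0$ if and only if $K\ge(n-1)^2$. For $K<(n-1)^2$ put
\[
u=\lfloor\sqrt K\rfloor,\qquad h=n-1-u,\qquad L=(h+2)\log\bigl((h+2)q\bigr),\qquad \rho=\lceil2\log_q(2h)\rceil,
\]
and let $a$ be the least positive integer with $a\max\{a,u\}\ge2h\rho$. Then
\begin{equation}\label{law}
-\log(2L)\ \le\ \Delta(K)-h\log q\ \le\ \min\{h\log2,\ a\log q+\log4\}.
\end{equation}
In particular:
\begin{enumerate}
\item $\Delta(K)=(1+o(1))\,h\log q$ as $h\log q\to\infty$, uniformly in $n$, $q$ and $K$.
\item If $K\ge\varepsilon n^2$ with $\varepsilon>0$, then $\Delta(K)=h\log q+O_\varepsilon(\log(hq))$.
\end{enumerate}
\end{Theorem}

Our upper bounds use neither positivity nor stationarity. All results on $\Delta$ thus remain true if the supremum is taken over the whole of $\M_{CIS}$.

\subsubsection{Masked Systems}

For a map $f:\Z_q^n\to\Z_q^n$, let $\kappa_f$ be the kernel of
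\[
Y=f(X)+W\mathbf 1,
\]
where $W$ is uniform on $\Z_q$ and independent of $X$. Let $P_f$ be the system with this kernel and uniform $X$. Each single $Y_j$ is independent of $X$, so $P_f\in\M_{CIS}$ for every $f$. The differences $Y_j-Y_k$, however, reveal $f(X)$ up to one symbol.

For a nonempty set $T\subseteq I$ we count the agreements of $f$ with a map $g$ by
\[
N_T(f,g)=\bigl|\{x: f_j(x)-g_j(x)\text{ has the same value for all }j\in T\}\bigr| .
\]

\begin{Lemma}\label{agree}
For every pattern $S$, the function $\Phi_S$ is continuous on the closed simplex of systems. For every permutation $f$ of $\Z_q^n$ and every nonempty $T\subseteq I$,
\[
\sup_{P\in\M_{CIS}^\circ}\Phi_S(P)\ \ge\ \Phi_S(P_f)\ \ge\ \log\frac{q^n}{\max_gN_T(f,g)},
\]
where $g$ ranges over the $S$-maps.
\end{Lemma}

A single masked system gives the lower bound for all hidden structures and all $K$ at once.

\begin{Proposition}\label{lower}
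All but a fraction $e^{-n}$ of the permutations $f$ of $\Z_q^n$ have the following property. For every $K<(n-1)^2$ and every pattern with $\|S\|\le K$,
\[
\Phi_S(P_f)\ge h\log q-\log(2L),
\]
with $h$ and $L$ as in Theorem \ref{main}.
\end{Proposition}

\subsubsection{A Matching Construction}

Let $0\le t\le n-1$ and $r\ge0$ be integers. Divide the nodes into $T=\{1,\dots,t\}$, $U=\{t+1,\dots,n-1\}$ and the node $n$, and arrange $T$ in a cycle. Define the pattern $S^{t,r}$ by
\[
S_j=\{j-r,\dots,j\}\subseteq T\quad(j\in T),\qquad S_j=U\cup\{n\}\quad(j\in U),\qquad S_n=\{n\},
\]
where indices in $T$ are read modulo $t$. Its size is at most $(n-1-t)^2+tr$.

The nodes in $T$ guess their outputs, which costs $t\log q$. The nodes in $U$ do not see $X_T$, and guessing it would cost another $t\log q$. They avoid most of this second cost by assuming that the nodes in $T$ have guessed correctly and solving the resulting $t$ equations for $X_T$.

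\begin{Proposition}\label{upper}
Let $P\in\M_{CIS}$ and $S=S^{t,r}$. If $t=0$, then $\Phi_S(P)=0$. If $t\ge1$, then
\[
\Phi_S(P)\le t\log q+\log R,\qquad R=2\sum_{k\ge0}\binom t{2k}q^{-kr}.
\]
Here $R=2^t$ if $r=0$, and $R<4$ if $q^r\ge t^2$.
\end{Proposition}

\subsection{Comparison}

By \eqref{reduce}, $\Delta(0)$ is the supremum of $\Phi_{CII}$ over the strictly positive stationary systems with $\Phi_{CIS}=0$. We determine it up to the entropy of one node.

\begin{Theorem}\label{zero}
Every system $P$ satisfies $\Phi_{CII}(P)\le(n-1)\log q$. Moreover
\[
(n-2)\log q\le\Delta(0)\le(n-1)\log q,
\]
and $\Delta(0)=(n-1)\log q$ holds if and only if $q=2$ and $n$ is odd.
\end{Theorem}

The lower bounds come from the masked ring $Y_j=X_{j+1}+W$, with indices modulo $n$. It has a strictly positive version for which the measures can be evaluated exactly.

\begin{Example}\label{ring}
Let $q=2$, let $n$ be odd and let $X$ be uniform. Put $Y_j=X_{j+1}+W+E_j$, where the $E_j$ are independent noise bits with $\Pr(E_j=1)=\varepsilon\in(0,\frac12)$. In spin notation this is an Ising ring whose weights share a random sign, drawn anew at each step. The system lies in $\M_{CIS}^\circ$ and satisfies
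\[
\Phi_{CIS}=0,\qquad \Phi_{CII}=\Phi_{SI}=I(X;Y)\ge(n-1)\log2-nH(E_1).
\]
Reference \cite{OTA} postulates that a measure of Integrated Information takes values between $0$ and $I(X;Y)$. Here the two measures lie at opposite ends of this range.
\end{Example}

A system is \emph{no-signalling} if $P(y_A|x)$ depends on $x$ only through $x_A$, for every $A\subseteq I$. All Bell experiments have this property, whereas $\M_{CIS}$ requires it only for singletons $A$.

\begin{Proposition}\label{ns}
Every strictly positive no-signalling system satisfies $\Phi_{CII}(P)\le(1-1/e)\,n\log q$.
\end{Proposition}

For $n\ge6$ this is below $(n-2)\log q$, so no choice of a no-signalling system could prove Theorem \ref{zero}.

\section{Discussion}

The theorem of Langer and Ay leaves open the possibility that $\M_{CII}$, or a slightly less restricted graphical model, approximates $\M_{CIS}$ well. Our results exclude this in the worst case. Every hidden structure that violates $o(n^2)$ Markov conditions has an error of $(1-o(1))\,n\log q$, which is asymptotically the error of predicting $Y$ by the uniform distribution. The reason is that one common random symbol can hide an arbitrary dynamics from all the conditions \eqref{markov}. The measure $\Phi_{CIS}$ vanishes on such a system, while $\Phi_{CII}$ typically registers almost all of its information flow. This supports the use of $\Phi_{CII}$ in the presence of unknown exterior influences.

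Three questions remain open. We have the exact value of $\Delta(0)$ only for an odd number of binary nodes. For fixed $q$ and $K=O(n\log n)$, the bounds \eqref{law} determine the leading term of $\Delta(K)$ but not the order of the gain $\Delta(0)-\Delta(K)$. Finally, we do not know whether the constant in Proposition \ref{ns} is optimal.

\appendix
\section{Graphical Models}\label{graphs}

We use the Lauritzen--Wermuth--Frydenberg interpretation of chain graphs, as in References \cite{LA,Lauritzen}. A chain graph is a finite graph with directed and undirected edges and no semi-directed cycle. Its chain components are the connected components of its undirected part. They can be ordered so that all arrows point forward.

A vertex set is ancestral if it contains all parents and neighbours of its elements, and $An(B)$ is the smallest ancestral set containing $B$. The moral graph $G^m$ is obtained by joining any two parents of the same chain component and dropping all directions. The subgraph induced on $A$ is denoted by $G_A$. A set $B$ \emph{separates} two vertices $v,v'\notin B$ if it meets every path between them in $(G_{An(B\cup\{v,v'\})})^m$.

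A distribution factorizes according to $G$ if it equals $\prod_\tau P(v_\tau|v_{pa(\tau)})$, where $\tau$ runs over the chain components and each factor is a product of functions on complete sets of the following graph: take $G_{\tau\cup pa(\tau)}$, join all vertices of $pa(\tau)$ and drop the directions. For an ancestral set $A$, the marginal on $A$ is the product of the factors with $\tau\subseteq A$. It is therefore a product of functions on complete sets of $(G_A)^m$.

We need the following consequence of the faithfulness theorem for discrete chain graph models.

\begin{Theorem}[Pe\~na \cite{Pena}]\label{faithful}
Let $G$ be a chain graph whose vertices have prescribed finite state spaces, each with at least two elements. There is a strictly positive distribution that factorizes according to $G$ and in which $v\ci v'\mid B$ holds only if $B$ separates $v$ and $v'$.
\end{Theorem}

\section{Proofs}\label{proofs}

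\begin{proof}[Proof of Theorem \ref{class}]
We first claim that
\begin{equation}\label{sep}
X_{I\setminus\{i\}}\cup C\ \text{ separates }X_i\text{ and }Y_j\text{ whenever }i\notin S_j .
\end{equation}
Otherwise $X_i$ and $Y_j$ are dependent given $X_{I\setminus\{i\}}\cup C$ under the distribution of Theorem \ref{faithful}. Conditioning on a suitable value of $C$ then gives an element of $\M(G)$ that violates $(i,j)$.

Now let $P$ be strictly positive and factorize according to $G$, and fix a value $c$ of $C$. Put $A=An(X\cup C)$. Let $B_1,\dots,B_l$ be the connected components that remain when $X\cup C$ is deleted from $(G_A)^m$. Let $\partial B_k$ be the set of vertices of $X$ adjacent to $B_k$ in $(G_A)^m$. A complete set of this graph meets at most one $B_k$, and if it meets $B_k$ it lies in $B_k\cup\partial B_k\cup C$. Given $X=x$ and $C=c$, the remaining variables therefore have a distribution of the form
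\[
\prod_{k=1}^l\mu_k(v_{B_k}|x_{\partial B_k})\prod_{\tau\cap A=\emptyset}P(v_\tau|v_{pa(\tau)})
\]
with kernels $\mu_k$. We call the sets $B_k$ and the chain components $\tau$ outside $A$ \emph{blocks}. The \emph{inputs} of $B_k$ are $\partial B_k$, and those of $\tau$ are $pa(\tau)\setminus C$. List the $B_k$ first and then the $\tau$ in the order of the chain graph. Every input of a block then lies in $X$ or in an earlier block.

Write the kernel of each block as a mixture of functions of its inputs, and draw one function for each block independently. This random choice does not depend on $x$. Evaluating the functions in order defines a random map $g$ with $\Pr(g(x)=y)=P(y|x,c)$ for all $x$ and $y$. It remains to show that $g$ is always an $S$-map.

The component $g_j$ can depend on $x_i$ only if there are blocks $D_1,\dots,D_s$ such that $X_i$ is an input of $D_1$, each $D_k$ with $k<s$ contains an input of $D_{k+1}$, and $Y_j\in D_s$. Put $A'=An(X\cup C\cup\{Y_j\})$. A block that meets $A'$ is contained in $A'$, since it is a subset of $A$ or a chain component. The blocks $D_2,\dots,D_s$ have inputs outside $X$, so they are chain components and their inputs are parents. Backward induction from $D_s$ shows that all $D_k$ lie in $A'$.

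The graph $(G_{A'})^m$ contains $(G_A)^m$. In it, each $D_k$ is connected and adjacent to each of its inputs. Since blocks avoid $X\cup C$, we obtain a path from $X_i$ to $Y_j$ that avoids $X_{I\setminus\{i\}}\cup C$. By \eqref{sep} we have $i\in S_j$. Thus $P(x,y|c)\in\M_S$. As $\M_S$ is compact, $\M(G)\subseteq\M_S$.

For the second statement, join all the $X_i$ by undirected edges, and add the arrows $X_i\to Y_j$ for $i\in S_j$ and $W\to Y_j$ for all $j$. This structure violates no condition $(i,j)$ with $i\notin S_j$. Letting $W$ range over the $S$-maps and passing to the closure gives all of $\M_S$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{agree}]
The optimal $X$-marginal of $Q$ is that of $P$, so
\begin{equation}\label{cross}
\Phi_S(P)=\min_{\kappa\in\Lk_S}\E_P[-\log\kappa(Y|X)]-H(Y|X).
\end{equation}
The convex set $\Lk_S$ contains the uniform kernel $q^{-n}$. Restricting the minimum to the kernels $(1-\varepsilon)\kappa+\varepsilon q^{-n}$ with $\kappa\in\Lk_S$ raises it by at most $-\log(1-\varepsilon)$. The restricted minimum is continuous in $P$, because the logarithms involved are uniformly bounded. Hence $\Phi_S$ is a uniform limit of continuous functions.

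If $f$ is a permutation, both $X$ and $Y$ are uniform under $P_f$. Every proper mixture of $P_f$ with the uniform system then lies in $\M_{CIS}^\circ$, and continuity gives the first inequality.

For the second, note that $H(Y_T|X)=\log q$ and $P_f(Y_T=g_T(X))=N_T(f,g)\,q^{-n-1}$. Marginalizing to $(X,Y_T)$ does not increase the divergence. By Jensen's inequality, the divergence from $P_f$ to a system with kernel $\kappa\in\Lk_S$ is therefore at least
\[
-\log\E_{P_f}[\kappa(Y_T|X)]-\log q\ \ge\ -\log\bigl(q^{-n-1}\max_gN_T(f,g)\bigr)-\log q. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
Fix $u\in\{0,\dots,n-2\}$, and put $h=n-1-u$ and $b=q^{u+1}$. If $\|S\|<(u+1)^2$, then at most $u$ nodes have $|S_j|\ge u+2$. Consequently
\begin{equation}\label{few}
\text{there is a set }T\text{ of }h+1\text{ nodes with }|S_j|\le u+1\text{ for all }j\in T.
\end{equation}

Call a \emph{candidate} a set $T$ of $h+1$ nodes together with functions $g_j$, $j\in T$, where $g_j$ depends only on $x_j$ and $u$ further coordinates. We have
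\[
\binom n{h+1}=\binom nu=\prod_{i=1}^u\frac{h+1+i}{i}\le(h+2)^u\le(h+2)^b,
\]
so the number of candidates is at most
\[
\binom nu\binom{n-1}u^{h+1}q^{(h+1)b}\le\bigl((h+2)q\bigr)^{(h+2)b}=e^{Lb}.
\]

Fix a candidate and let $f$ be a uniformly random permutation of the $M=q^n$ states. A state $x$ is counted by $N_T(f,g)$ exactly if $f(x)$ lies in a prescribed set of $q\cdot q^{n-h-1}=b$ states. For $1\le k\le M$ this gives
\[
\Pr\bigl(N_T(f,g)\ge k\bigr)\le\binom Mk\frac{b^k}{M(M-1)\cdots(M-k+1)}=\frac{b^k}{k!}\le\Bigl(\frac{eb}k\Bigr)^k,
\]
and for $k>M$ the probability is zero. Take $k=\lceil2Lb\rceil$. Since $2L\ge6\log6>e^2$, the probability is at most $e^{-2Lb}$.

Outside an event of probability $e^{-Lb}$, all candidates thus satisfy $N_T(f,g)<2Lb$. In that case \eqref{few} and Lemma \ref{agree} yield
\[
\Phi_S(P_f)\ge\log\frac{q^n}{2Lb}=h\log q-\log(2L)
\]
for all $S$ with $\|S\|<(u+1)^2$. Finally $Lb\ge(h+2)(u+2)\ge2n$, so the exceptional events for the $n-1$ values of $u$ have total probability at most $(n-1)e^{-2n}\le e^{-n}$.
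\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
Write $P=p\kappa$, where $\kappa(y_n|x)=\kappa(y_n|x_n)$. For each value of $x_n$ draw $f_n(x_n)$ from this marginal. Then, for each $x$, draw the other components of $f(x)$ from $\kappa(\cdot|x)$ conditioned on $y_n=f_n(x_n)$. The random map $f$ satisfies $\Pr(f(x)=y)=\kappa(y|x)$, and its last component depends only on $x_n$. For $t=0$ it is an $S$-map, so $\Phi_S(P)=0$.

Let $t\ge1$. For every fixed $f$ of this form we construct a random $S$-map $g$ with
\begin{equation}\label{cover}
\Pr\bigl(g(x)=f(x)\bigr)\ge q^{-t}/R\qquad\text{for all }x.
\end{equation}
Averaging over $f$ then gives a kernel in $\Lk_S$ that is pointwise at least $q^{-t}\kappa/R$, which proves the bound.

Write $x=(\xi,z)$ with $\xi=x_T$ and $z=x_{U\cup\{n\}}$. For $j\in T$, let $g_j$ be a function of $\xi_{S_j}$, with all values of all these functions independent and uniform. For each $z$ consider
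\[
A_z=\{\xi: g_j(\xi_{S_j})=f_j(\xi,z)\text{ for all }j\in T\}.
\]
Choose $\hat\xi(z)$ uniformly from $A_z$, or arbitrarily if $A_z$ is empty. Put $g_j(x)=f_j(\hat\xi(z),z)$ for $j\in U$, and $g_n=f_n$. Then $g$ is an $S$-map, and $g(x)=f(x)$ whenever $\xi\in A_z$ and $\hat\xi(z)=\xi$. Since $\Pr(\xi\in A_z)=q^{-t}$, Jensen's inequality gives
\[
\Pr\bigl(g(x)=f(x)\bigr)\ge q^{-t}\,\E\bigl[\,|A_z|^{-1}\bigm|\xi\in A_z\bigr]\ge\frac{q^{-t}}{\E\bigl[\,|A_z|\bigm|\xi\in A_z\bigr]} .
\]

For $d\in\Z_q^T$ let $J(d)=\{j\in T:d_{S_j}\ne0\}$. Given $\xi\in A_z$, the values $g_j((\xi+d)_{S_j})$ with $j\in J(d)$ are still independent and uniform. Hence
\[
\E\bigl[\,|A_z|\bigm|\xi\in A_z\bigr]\le\sum_dq^{-|J(d)|}.
\]
We group the terms by $J=J(d)$. The sets $J=\emptyset$ and $J=T$ contribute at most $1$ each. Any other $J$ consists of $k\ge1$ maximal arcs of the cycle $T$, and there are $2\binom t{2k}$ subsets with $k$ maximal arcs. The set $J(d)$ is the union of the arcs $\{i,\dots,i+r\}$ with $d_i\ne0$. So each of its maximal arcs has more than $r$ elements, and $d$ vanishes on the last $r$ of them, as well as outside $J(d)$. At most $q^{|J|-kr}$ vectors $d$ therefore have $J(d)=J$, and together they contribute at most $q^{-kr}$. The whole sum is at most $R$, which proves \eqref{cover}.

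For $r=0$ the binomial theorem gives $R=2^t$. For $q^r\ge t^2$ we have $R\le2\sum_k1/(2k)!=2\cosh1<4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We use \eqref{reduce} throughout. The pattern $S^{0,0}$ has size $(n-1)^2$, so Proposition \ref{upper} gives $\Delta(K)=0$ for $K\ge(n-1)^2$.

Let $\|S\|\le K<(n-1)^2$. By \eqref{few} there are nodes $j\ne k$ and indices $i\notin S_j$ and $l\notin S_k$. Let $f_j$ be the indicator function of $x=0$, and let all other components of $f$ vanish. If $\kappa_f$ were in $\Lk_S$, every $S$-map with positive weight in the mixture would satisfy $g_j-g_k=f_j$. Write $e_i$ for the unit vectors. If $i=l$, then $g_j-g_k$ takes the same value at $0$ and $e_i$, while $f_j$ does not. If $i\ne l$, then the expression $F(0)-F(e_i)-F(e_l)+F(e_i+e_l)$ is $0$ for $F=g_j-g_k$ and $1$ for $F=f_j$, as in the example of Reference \cite{PR}. So $\kappa_f\notin\Lk_S$.

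As $\Lk_S$ is closed, $(1-\varepsilon)\kappa_f+\varepsilon q^{-n}\notin\Lk_S$ for small $\varepsilon>0$. Together with its stationary distribution, which is strictly positive, this kernel defines a system in $\M_{CIS}^\circ$ with $\Phi_S>0$. There are finitely many patterns, so $\Delta(K)>0$.

The lower bound in \eqref{law} follows from Proposition \ref{lower} and Lemma \ref{agree}. The pattern $S^{h,0}$ has size $u^2\le K$, so Proposition \ref{upper} gives $\Delta(K)\le h\log q+h\log2$. For the second upper bound we distinguish three cases.
\begin{itemize}
\item If $a>h$, it follows from the first upper bound.
\item If $a\ge u$, then \eqref{SI} gives $\Delta(K)\le\Delta(0)\le(h+u)\log q\le(h+a)\log q$.
\item If $a\le h$ and $a<u$, take $t=h+a\le2h$ and $r=\rho$. Then $t\le n-1$, $q^r\ge t^2$ and
\[
\|S^{t,r}\|\le(u-a)^2+2h\rho\le(u-a)^2+au\le u^2\le K .
\]
Proposition \ref{upper} gives $\Delta(K)\le(h+a)\log q+\log4$.
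\end{itemize}

If $h\log q\to\infty$, then $\log(2L)=o(h\log q)$. Since $a\le\lceil\sqrt{2h\rho}\,\rceil$, the right side of \eqref{law} divided by $h\log q$ is
\[
O\Bigl(\min\Bigl\{\frac1{\log q},\sqrt{\frac{\log(2h)}h}\Bigr\}\Bigr),
\]
which also tends to zero. This is statement 1. If $K\ge\varepsilon n^2$, then $u\ge\sqrt\varepsilon\,n/2$ and $a\le\lceil2h\rho/u\rceil=O_\varepsilon(\rho)$. Both $\rho\log q$ and $\log(2L)$ are $O(\log(hq))$, which gives statement 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{zero}]
Here $S$ is the pattern of size $0$, so an $S$-map has the form $g(x)=(g_j(x_j))_{j\in I}$.

\emph{Upper bound.} Let $P=p\kappa$ be any system. Draw $\xi\in\Z_q^n$ uniformly, and for each $c\in\Z_q$ draw $y^{c}$ from $\kappa(\cdot|\xi+c\mathbf1)$. Put $g_j(\xi_j+c)=y_j^{c}$. For fixed $x$, the vector $x-\xi$ is a multiple of $\mathbf 1$ with probability $q^{1-n}$, and in that case $g(x)$ has the distribution $\kappa(\cdot|x)$. The kernel of $g$ is thus at least $q^{1-n}\kappa$, and $\Phi_{CII}(P)\le(n-1)\log q$.

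\emph{Lower bound.} Let $f_j(x)=x_{j+1}$, with indices modulo $n$, and let $T=\{1,\dots,n-1\}$. A state counted by $N_T(f,g)$ satisfies $x_{j+1}=g_j(x_j)+c$ for some $c$ and all $j<n$. It is determined by $x_1$ and $c$. Hence $N_T(f,g)\le q^2$, and Lemma \ref{agree} gives $\Delta(0)\ge(n-2)\log q$.

\emph{Equality for $q=2$ and odd $n$.} The following count is the logical consistency of the process in Reference \cite{BFW}. Write $g_j(x_j)=\alpha_jx_j+\beta_j$ and consider the cyclic equations $x_{j+1}=\alpha_jx_j+\beta_j+c$, $j\in I$. If some $\alpha_j$ is zero, they have exactly one solution for each $c$. Otherwise they have two solutions if $\sum_j\beta_j+nc=0$ and none if not. As $n$ is odd, exactly one $c$ satisfies this equation. In both cases
\begin{equation}\label{two}
N_I(f,g)=2,
\end{equation}
and Lemma \ref{agree} gives $\Delta(0)\ge(n-1)\log2$.

\emph{No other case of equality.} Suppose that $\Delta(0)=(n-1)\log q$. By compactness and continuity, some $P\in\M_{CIS}$ has $\Phi_{CII}(P)=(n-1)\log q$. Equality in \eqref{SI}, together with $H(Y|X)\ge H(Y_j|X)$ for every $j$, forces
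\[
H(Y_j|X)=H(Y|X)=\log q\qquad\text{for all }j .
\]
For each $x$ with $P(x)>0$, every $Y_j$ is thus uniform and determines $Y$. So $P(\cdot|x)$ is uniform on $q$ states, any two of which differ in every coordinate. It also follows that the uniform kernel attains the minimum in \eqref{cross}.

Put $w(g)=\sum_xP(x,g(x))$. The derivative of the objective in \eqref{cross} at the uniform kernel, in the direction of the kernel of $g$, is $1-q^nw(g)$. It is nonnegative, so $w(g)\le q^{-n}$ for all $S$-maps $g$. The mean of $w$ over uniformly random $g$ is $q^{-n}$, so $w$ is constant.

Fix $(x,y)$ with $P(x,y)>0$, and let
\[
\psi(g)=\prod_{j\in I}\bigl(q\,[g_j(x_j)=y_j]-1\bigr),
\]
where the square bracket is an indicator. For uniformly random $g$ the factors are independent with mean zero. Since $w$ is constant, $\E[w\psi]=0$. Now expand $w$. If $x'\neq x$, then $x'_j\ne x_j$ for some $j$, and the term $P(x',g(x'))$ does not involve $g_j(x_j)$. It therefore contributes zero. The term $x'=x$ gives
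\[
0=q^{-n}\sum_{y'}P(x,y')\prod_{j}\bigl(q\,[y_j'=y_j]-1\bigr)=q^{-n-1}P(x)\bigl((q-1)^n+(q-1)(-1)^n\bigr).
\]
Hence $(q-1)^{n-1}=(-1)^{n-1}$, which means that $q=2$ and $n$ is odd.
\end{proof}

\begin{proof}[Proof of the claims in Example \ref{ring}]
The system is strictly positive, $Y$ is uniform, and each $Y_j$ is independent of $X$. So it lies in $\M_{CIS}^\circ$, and $\Phi_{SI}=n\log2-H(Y|X)=I(X;Y)$. Conditioning on the noise vector $E$ and applying \eqref{two} to $g+E$ gives $P(Y=g(X))=2^{-n}$ for every map $g(x)=(g_j(x_j))_j$. By Jensen's inequality the minimum in \eqref{cross} is at least $n\log2$, so $\Phi_{CII}\ge\Phi_{SI}$. The reverse inequality always holds. Finally $H(Y|X)\le H(W,E)=\log2+nH(E_1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ns}]
Fix $A\subseteq I$ with $|A|=t\le n-1$. By the no-signalling property, $P(y_A|x)$ depends on $x$ only through $x_A$, and for $j\notin A$ the probability $P(y_j|y_A,x)$ depends on $x$ only through $x_A$ and $x_j$. Let the latent variable consist of a uniform $x_A'$ and a sample $y'_A$ from $P(\cdot|x'_A)$. The nodes in $A$ output $y_A'$, and each node $j\notin A$ samples from $P(y_j|y_A',x_A',x_j)$. Keeping only the term $x_A'=x_A$, we see that the resulting kernel is at least $q^{-t}P(y_A|x)\prod_{j\notin A}P(y_j|y_A,x)$. Hence
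\begin{equation}\label{round}
\Phi_{CII}(P)\le t\log q+\sum_{j\notin A}H(Y_j|Y_A,X)-H(Y_{I\setminus A}|Y_A,X).
\end{equation}

Let $\eta_k\log q$ be the mean of $H(Y_{\sigma(k)}|Y_{\sigma(1)},\dots,Y_{\sigma(k-1)},X)$ over all orderings $\sigma$ of $I$. Then $1\ge\eta_1\ge\dots\ge\eta_n\ge0$. Put $\gamma=\Phi_{CII}(P)/\log q$. Averaging \eqref{round} over all $A$ of size $t$ gives $\gamma\le t+F_t$, where
\[
F_t=\sum_{k=t+1}^n(\eta_{t+1}-\eta_k)=\sum_{k=t+1}^{n-1}(n-k)(\eta_k-\eta_{k+1})\ge0 .
\]
Thus $F_t\ge(\gamma-t)_+$, and both sides vanish for $t=n-1$. In the sum
\[
\eta_1-\eta_n=\sum_{k=1}^{n-1}\frac{F_{k-1}-F_k}{n-k}
\]
the numbers $F_0,\dots,F_{n-2}$ have positive total coefficients. Replacing each $F_t$ by $(\gamma-t)_+$ therefore yields
\[
1\ge\sum_{k=1}^{n-1}\frac{(\gamma-k+1)_+-(\gamma-k)_+}{n-k}\ge\int_0^\gamma\frac{ds}{n-s}=\log\frac n{n-\gamma}.
\]
This is equivalent to $\gamma\le(1-1/e)n$.
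\end{proof}

\end{document}
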